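# The Optimal Gain from Ordering in ReLU Regression on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-directed learner receives $n$ unlabeled examples, chooses the order in which to predict their labels, and pays the squared error of each prediction. We consider noiseless labels $\mathrm{ReLU}(w^*\cdot x)$, where $w^*$ is a unit vector and the examples are i.i.d. uniform on the unit sphere of $\mathbb R^d$. Kontonis, Ma and Tzamos (NeurIPS 2023) showed that ordering beats a random order by a factor $\Omega(\min\{d,\,n^{2/d}/\log d\})$. We prove that the optimal factor is $\Theta(\min\{d,\log(n/d)\})$ for all $d\ge2$ and $n\ge3d$. In particular, the gain is already unbounded on datasets of polynomial size.

We also consider a learner that starts from a vector at a known angle $\theta_0$ from the target. With $L=\ln(n/d)$, the optimal loss is then

$$\Theta\left(\frac{\sin^2\theta_0}{L\,(1+L\cos^2\theta_0)}\right)$$

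whenever $\sqrt{d/n}\le\theta_0\le\pi/2$ and $3d\le n\le de^{\kappa d}$, where $\kappa>0$ is an absolute constant. Our algorithms use $O(nd)$ arithmetic operations. Our lower bounds hold for all learners, regardless of running time.

## 1 Introduction

In self-directed learning [GS94], the learner sees a dataset in advance and decides which label to predict next. Kontonis, Ma and Tzamos [KMT23] asked how much this freedom is worth in regression. We study their model of ReLU regression on spherical data.

**Definition 1.1 (Self-Directed ReLU Regression).** Let $X=(x_1,\dots,x_n)$ be i.i.d. uniform on the unit sphere $\mathbb S^{d-1}\subset\mathbb R^d$. Let $w^*$ be a unit vector chosen independently of $X$. The learner sees $X$. In each of $n$ rounds it picks a new example $x$, predicts $\hat y$, observes $y=\max\{0,w^*\cdot x\}$, and pays $(\hat y-y)^2$. Its *loss* is the total payment.

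A *warm start at angle* $\theta_0\in(0,\pi/2]$ is a unit vector $w_0$, independent of $X$, together with the value $w^*\cdot w_0=\cos\theta_0$. A target is *admissible* if it is consistent with the warm start. Without a warm start, all unit vectors are admissible.

For $\theta_0<\pi/2$, a warm start is simply one extra example with a positive label.

**Definition 1.2 (Gain from Ordering).** Let $\mathcal L(\mathcal A)$ be the least number such that, for every admissible target, the loss of $\mathcal A$ is at most $\mathcal L(\mathcal A)$ with probability at least $99\%$. Let $\mathcal R$ be the minimax expected loss of learners that have the same warm start, if any, but must follow a uniformly random order. The *gain* of $\mathcal A$ is $\mathcal R/\mathcal L(\mathcal A)$, and $\mathcal G^*$ is its supremum over all learners.

The benchmark in [KMT23] has no warm start and equals $\Theta(1)$, so their bounds on the inverse gain are bounds on the loss. Put $\nu=n\theta_0/(4\pi d\log d)$. For $n\ge\mathrm{poly}(d)$, their main theorem on ReLUs (Theorem 5.1, restated as Theorem C.1) gives an efficient learner with

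$$\mathcal L(\mathcal A)\le O\Big(\frac1d\Big)+\begin{cases}O\big(\min\{\frac{\tan^2\theta_0\log d}{d},\ \frac{\log d}{n^{2/d}}\}\big)&\text{if }\nu>e^{d/8},\\[2pt] O\big(\min\{\frac{\tan^2\theta_0\log d}{\log(n\theta_0)},\ \frac{\log d}{n^{2/d}}\}\big)&\text{if }1\le\nu\le e^{d/8},\\[2pt] O(1/n)&\text{if }\nu<1.\end{cases}\tag{1}$$

They obtain the case of no warm start by setting $\theta_0=\pi/2$. In that case, (1) certifies an unbounded gain only when $n\ge(\log d)^{d/2}$. For *linear* regression, they show that the gain is in fact bounded when $n\le2^{O(d)}$ [KMT23, Proposition 4.2]. This leads to the following question.

*How large is the gain from ordering for ReLUs, and does it require exponentially many examples?*

### 1.1 Our Results and Techniques

Throughout, $L=\ln(n/d)$ and all implied constants are absolute. Our first result determines the gain up to a constant factor.

**Theorem 1.3 (Optimal Gain without a Warm Start).** *Let $d\ge2$ and $n\ge3d$.*

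1. *There is a learner that uses $O(nd)$ arithmetic operations and has expected loss $O(1/d+1/L)$ for every target.*
2. *For a uniformly random target, every learner has loss $\Omega(1/d+1/L)$ with probability at least $1/24$.*

*Moreover, $\mathcal G^*=\Theta(\min\{d,L\})$.*

Thus a gain of order $G$, for $1\le G\le d$, needs only $d\cdot2^{O(G)}$ examples. The theorem follows from two results on warm starts.

**Theorem 1.4 (Upper Bound).** *Let $d\ge8$, $n\ge1$ and $\theta_0\in(0,\pi/2]$, and put $\lambda=\ln(e+n\theta_0/d)$. Given a warm start at angle $\theta_0$, Algorithm 1 uses $O(nd)$ arithmetic operations. For every admissible target, its expected loss is*

$$O\left(\frac{\sin^2\theta_0}{\lambda\,(1+\lambda\cos^2\theta_0)}\right).$$

**Theorem 1.5 (Lower Bound).** *There is an absolute constant $\kappa>0$ with the following property. Let $3d\le n\le de^{\kappa d}$, fix a warm start at angle $\theta_0\in(0,\pi/2]$, and draw $w^*$ uniformly from the admissible targets. With probability at least $0.9$, any given learner has loss*

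$$\Omega\left(\frac{\sin^2\theta_0}{L\,(1+L\cos^2\theta_0)}\right).$$

**Corollary 1.6 (Optimal Gain with a Warm Start).** *If $3d\le n\le de^{\kappa d}$ and $\sqrt{d/n}\le\theta_0\le\pi/2$, then Algorithm 1 has optimal loss up to a constant factor, and $\mathcal G^*=\Theta\big(L(1+L\cos^2\theta_0)\big)$.*

For example, let $n=d^C$ for a fixed $C>1$. Bound (1) does not give vanishing loss, either without a warm start or with $\theta_0=\pi/4$. The optimal losses in these two cases are $\Theta(1/\log d)$ and $\Theta(1/\log^2d)$. For $n\ge d^2$, Theorem 1.4 is at least as strong as each case of (1), up to a constant factor (Remark 3.3).

**The upper bound.** The learner predicts zero on examples that its hypothesis considers very negative. When such an example turns out to be positive, its label is small, so the error is cheap. The example also reveals much about the direction of $w^*$. The analysis behind (1) bounds the cost of each positive example and then pays for $d$ of them. We instead charge each cost to the decrease of the potential $\sin^2\theta/(1+H\cos^2\theta)$, where $\theta$ is the current angle to the target and $H=\lambda/2$.

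**The lower bound.** A learner may collect very many zero labels at no cost, and each positive label is an exact real number. We handle both features with an encoding argument. If the learner predicts a positive label accurately, we can store a message in that label by moving the target slightly. A decoder recovers the message by replaying the learner. The move corrupts some zero labels, but restricted isometry shows that there are few of these. Comparing volumes then rules out accurate predictions on most of the first $\Theta(d/L)$ positive examples.

### 1.2 Related Work

The closest work is [KMT23], and we know of no later improvement of (1). Three ingredients of our algorithm come from that paper: predicting on examples with a large negative margin, projecting the target onto known directions, and the observation that a positive example with a large negative margin has a small label (their Lemma 5.2). They also prove a hardness result for linear regression on arbitrary datasets, which we do not address.

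Diakonikolas, Kontonis, Tzamos and Zarifis [DKTZ23] study self-directed classification. Building on the margin-perceptron of [DV04], they show that a large-margin mistake shrinks the angle to the target multiplicatively. Our potential refines this idea, and Lemma 3.1 adapts their estimate for the measure of a sector. Combinatorial aspects of self-directed learning are studied in [GS94, DH24].

In an arbitrary order, a constant loss bound is classical for linear functions [CLW96] and also holds for one ReLU [DMM26]. We use the GLMtron update of [KKKS11] to obtain it. Active ReLU regression [DKM26] also lets the learner choose examples, but it counts queries rather than prediction errors.

## 2 Preliminaries

We write $x_E$ for the projection of $x$ onto a subspace $E$. An example is *positive* if its label is positive. Learners are measurable, and arithmetic operations are on real numbers and include square roots and elementary functions.

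**Fact 2.1 (Spherical Marginals).** *Let $x$ be uniform on $\mathbb S^{m-1}$, and let $E$ have dimension $1\le k<m$. Then $x_E$ has density proportional to $(1-\|x_E\|^2)^{(m-k-2)/2}$ on the unit ball of $E$. The direction of $x-x_E$ is uniform in $E^\perp$ and independent of $x_E$. For a unit vector $v$, we have $\mathbf E(v\cdot x)^2=1/m$, and all even moments of $v\cdot x$ are at most those of $N(0,1/m)$.*

The moment bounds and the Paley–Zygmund inequality give

$$\Pr\Big[(v\cdot x)^2\ge\frac1{2m}\Big]\ge\frac1{12},\qquad \mathbf E\,e^{m(v\cdot x)^2/4}\le\sqrt2.\tag{2}$$

**Fact 2.2 (GLMtron).** *Starting from $w$, predict $\hat y=\mathrm{ReLU}(w\cdot x)$ and update $w\leftarrow w+(y-\hat y)x$. On any sequence of unit vectors, the loss is at most the initial value of $\|w-w^*\|^2$.*

*Proof.* ReLU is nondecreasing and $1$-Lipschitz, so $(y-\hat y)(w^*-w)\cdot x\ge(y-\hat y)^2$. Hence each update decreases $\|w-w^*\|^2$ by at least $(y-\hat y)^2$. $\square$

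**Fact 2.3 (Restricted Isometry; special case of [Ver12, Theorem 5.65]).** *There is an absolute constant $c_0>0$ such that the following holds for $1\le q\le n$ with $q\ln(en/q)\le c_0d$. With probability at least $1-2e^{-c_0d}$, every $a\in\mathbb R^n$ with at most $q$ nonzero entries satisfies*

$$0.9\|a\|^2\le\Big\|\sum_ia_ix_i\Big\|^2\le1.1\|a\|^2.$$

## 3 An Efficient Learner with a Warm Start

This section proves Theorem 1.4. The learner keeps a unit vector $v$ and knows its exact angle $\theta$ to the target.

> **Algorithm 1.** Set $v=w_0$, $\theta=\theta_0$, $H=\lambda/2$ and $s=\sqrt{H/(d+H)}$.
>
> 1. For $i=1,\dots,n$, let $t=-v\cdot x_i$.
>    - If $t<s\sin\theta$, postpone $x_i$.
>    - Otherwise, predict $0$ on $x_i$ and observe $y$. If $y>0$, set
>    $$r=\sqrt{1-t^2},\qquad z=\frac{x_i+tv}{r},\qquad p=\cos\theta\;v+\frac{y+t\cos\theta}{r}\,z,$$
>    and update $v\leftarrow p/\|p\|$ and $\theta\leftarrow\arccos\|p\|$.
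> 2. Label the postponed examples with GLMtron, starting from $\cos\theta\;v$.

The vectors $v,z$ are orthonormal, and $w^*\cdot z=(y+t\cos\theta)/r$. So $p$ is the projection of $w^*$ onto their span. It follows that $w^*\cdot v=\cos\theta$ throughout and that $\theta$ never increases. Almost surely $r>0$ and $\theta>0$ at every step. The operation count is $O(nd)$.

Call an example a *hit* if it is labeled in the first pass and is positive. Only hits incur loss or change the state in that pass. Each $x_i$ is independent of the state at which it is examined.

### 3.1 The Cost and Progress of a Hit

Fix a state $(v,\theta)$, and write $w^*=\cos\theta\,v+\sin\theta\,u$, where $u\perp v$ is a unit vector. Define

$$\delta=\cos^2\theta,\qquad h=H\delta,\qquad \Phi=\frac{1-\delta}{1+h},\qquad \xi=1-s^2=\frac d{d+H}.$$

We first bound the frequency of hits.

**Lemma 3.1.** *A uniformly random example is a hit with probability at least $\theta\,\xi^{d-1}/(8\pi)$.*

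*Proof.* Write $u\cdot x=R\cos\phi$ and $v\cdot x=-R\sin\phi$. The angle $\phi$ is uniform and independent of $R$, and $\Pr[R\ge\rho]=(1-\rho^2)^{(d-2)/2}$ by Fact 2.1.

Let $\gamma=(1+\xi)^{-1/2}$. Suppose that $\gamma\theta<\phi<\theta$ and $R\ge s/\gamma=\sqrt{1-\xi^2}$. Then $w^*\cdot x=R\sin(\theta-\phi)>0$. By concavity of the sine,

$$-v\cdot x\ge(s/\gamma)\sin(\gamma\theta)\ge s\sin\theta.$$

So $x$ is a hit. This event has probability $(1-\gamma)\theta\,\xi^{d-2}/(2\pi)$. Finally, $1-(1+\xi)^{-1/2}\ge\xi/4$ on $[0,1]$, because the left side is concave and the inequality holds at both endpoints. $\square$

The next lemma compares the cost of a hit with the progress that it makes.

**Lemma 3.2.** *Let $\Phi'$ be the potential after a step. Then $\Phi'\le\Phi$, and*

$$\mathbf E[y^2\mid\text{hit}]\le\frac{16\,\Phi}{d+H},\qquad \mathbf E[\Phi-\Phi'\mid\text{hit}]\ge\frac{H\,\Phi}{48(d+H)}.$$

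*Proof.* Condition on a value $t\ge s\sin\theta$. By Fact 2.1, $Z=u\cdot z$ has density proportional to $(1-Z^2)^{D/2}$, where $D=d-4\ge d/2$. We have

$$w^*\cdot x=r\sin\theta\,(Z-b),\qquad b=\frac{t\cot\theta}{r}.$$

A hit is the event $Z>b$, so we may assume $b<1$. The lower bound on $t$ gives

$$r^2\le1-s^2(1-\delta)=\frac{d+h}{d+H},\qquad b^2\ge\frac{s^2\delta}{r^2}\ge\frac h{d+h}.\tag{3}$$

*Cost.* At a point $\zeta\in[b,1)$, the log-density of $Z$ has derivative $-D\zeta/(1-\zeta^2)$. This is at most both $-D(\zeta-b)$ and $-Db/(1-b^2)$. Comparing likelihood ratios, the law of $Z-b$ given $Z>b$ is stochastically dominated by $|N(0,1/D)|$. If $b>0$, it is also dominated by an exponential variable of rate $Db/(1-b^2)$. Using (3),

$$\mathbf E[(Z-b)^2\mid Z>b]\le\min\Big\{\frac2d,\ \frac8{h(d+h)}\Big\}\le\frac{16}{(1+h)(d+h)}.$$

The last step uses the first term when $h\le1$ and the second when $h>1$. Multiplying by $r^2\sin^2\theta$ and applying (3) bounds the expected cost by $16\Phi/(d+H)$.

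*Progress.* After a hit, $\delta$ becomes $\delta+(1-\delta)Z^2$. Substitution gives

$$1-\frac{\Phi'}\Phi=\frac{(1+H)Z^2}{1+h+H(1-\delta)Z^2}\ge\frac{HZ^2}{1+h+HZ^2}\ge0.\tag{4}$$

Given $Z>b$, the variable $Z$ stochastically dominates the unconditioned $|Z|$. By (2) and (3), with conditional probability at least $1/12$,

$$Z^2\ge\max\Big\{\frac1{2d},\ \frac h{d+h}\Big\}\ge\frac{1+h}{3(d+h)}.$$

On this event, (4) is at least $H/(3(d+h)+H)\ge H/(4(d+H))$. Both bounds hold for every $t$, so we may average over $t$. $\square$

### 3.2 Proof of Theorem 1.4

Let $\theta_i$ and $\Phi_i$ be the values after $i$ steps. By Lemma 3.2, the expected loss in step $i$ is at most $(768/H)\,\mathbf E[\Phi_{i-1}-\Phi_i]$. Hence the first pass has expected loss at most $768\,\Phi_0/H$.

By Fact 2.2, the second pass costs at most $\sin^2\theta_n$. Let $A_i$ be the event $\sin^2\theta_i>\Phi_0/H$. These events decrease with $i$. Since $H\ge1/2$, on $A_i$ we have

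$$\theta_i\ge\frac{\sin\theta_0}{\sqrt{H(1+H)}}\ge\frac{\theta_0}{\pi H}.$$

Also $\xi^d\ge e^{-H}$. By Lemmas 3.1 and 3.2, on $A_i$ the next step decreases the potential in expectation by a fraction of at least

$$\frac{\theta_i\,\xi^{d-1}}{8\pi}\cdot\frac{H\xi}{48d}\ge\frac{c\,\theta_0e^{-H}}d,\qquad c=\frac1{384\pi^2}.$$

We iterate this bound and use $n\theta_0/d=e^{2H}-e$:

$$\mathbf E[\Phi_n\mathbf 1_{A_n}]\le\Phi_0\exp\big(-c(e^H-e^{1-H})\big)=O\Big(\frac{\Phi_0}{H(1+H)}\Big).$$

Since $\sin^2\theta_n\le\Phi_0/H+(1+H)\Phi_n\mathbf 1_{A_n}$, the second pass also has expected loss $O(\Phi_0/H)$. Finally,

$$\frac{\Phi_0}H\le\frac{4\sin^2\theta_0}{\lambda(1+\lambda\cos^2\theta_0)}.\qquad\square$$

**Remark 3.3 (Comparison with (1)).** Let $n\ge d^2$. Our bound is $O(\min\{\sin^2\theta_0,\ 1/\lambda,\ \tan^2\theta_0/\lambda^2\})$.

- In the first case of (1), $\lambda\ge d/8$, so our bound is $O(1/d)$.
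- In the third case, $\theta_0^2=O(1/d)$. The same holds in the second case when $n>e^d$.
- In the second case with $n\le e^d$, the term $\log d/n^{2/d}$ is $\Omega(1)$. The other term is $\Omega(\tan^2\theta_0/\lambda)$, because $\ln(n\theta_0)\le2\lambda\ln d$.

## 4 A Lower Bound for Every Learner

This section proves Theorem 1.5. Write $\theta=\theta_0$ and $m=d-1$, and identify $w_0^\perp$ with $\mathbb R^m$. The target is $w^*=\cos\theta\,w_0+\sin\theta\,u$, where $u$ has the uniform law $\mu$ on $\mathbb S^{m-1}$.

Decompose $x_i=p_iw_0+z_i$ with $z_i\perp w_0$, and put $b_i=-p_i\cot\theta$. After dividing labels and predictions by $\sin\theta$, the label of $x_i$ becomes $\max\{0,f_i(u)\}$, where

$$f_i(u)=z_i\cdot u-b_i.$$

We work in these units until the end of the proof.

### 4.1 Regular Datasets and Typical Targets

Set

$$K=720,\qquad k=\lfloor\kappa d/L\rfloor,\qquad \ell=\ln(en/k),\qquad B=8K\ell/d.$$

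Since $1\le L\le\kappa d$, we have $d\ge1/\kappa$ and $\kappa d/(2L)\le k\le\kappa d/L$. Using $x\ln(1/x)\le\sqrt x$,

$$\frac{k\ell}d=\frac kd(1+L)+\frac kd\ln\frac dk\le3\sqrt\kappa,\qquad \ell\le1+L+\ln\frac{2L}\kappa.$$

Fix $\kappa$ to be a sufficiently small absolute constant. Then $\ell=O(L)$, $Bk\le0.01$, $k\le d/100$ and $m-k-2\ge d/2$. Moreover, Fact 2.3 applies with $q=Kk$.

Call $X$ *regular* if, for every $S\subseteq[n]$ with $|S|\le Kk$ and every $a\in\mathbb R^S$,

$$\sum_{i\in S}p_i^2\le Bk,\qquad 0.9\|a\|\le\Big\|\sum_{i\in S}a_iz_i\Big\|\le1.1\|a\|.\tag{5}$$

Call $u$ *typical* for $X$ if at least $k$ examples are positive and $\sum_{i\in S}(z_i\cdot u)^2\le Bk$ for all $|S|\le k$.

**Lemma 4.1.** *With probability at least $0.99$, $X$ is regular and $u$ is typical.*

*Proof.* Fix a unit vector $v$, and let $q=Kk$. By (2), Markov's inequality and a union bound,

$$\Pr\Big[\max_{|S|=q}\sum_{i\in S}(v\cdot x_i)^2>\frac{8q}d\ln\frac{en}q\Big]\le\Big(\frac{en}q\Big)^q\,2^{q/2}\Big(\frac{en}q\Big)^{-2q}\le e^{-q/2}.$$

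The threshold is at most $Bk$. Taking $v=w_0$ and $v=u$ gives the two bounds on sums of squares. Next,

$$\Big\|\sum_ia_iz_i\Big\|^2=\Big\|\sum_ia_ix_i\Big\|^2-\Big(\sum_ia_ip_i\Big)^2.$$

The last square is at most $0.01\|a\|^2$, so Fact 2.3 gives the rest of (5). The number of positive examples is $\mathrm{Binomial}(n,1/2)$, and it is below $k\le n/4$ with probability at most $e^{-n/8}$. Since $d\ge1/\kappa$, the failure probabilities sum to at most $0.01$. $\square$

Now fix a regular $X$ and the learner's random bits, and let $\mathcal U$ be the set of typical $u$. For $u\in\mathcal U$, let $J=(j_1,\dots,j_k)$ list the first $k$ positive examples that the learner picks. Let $y\in\mathbb R^k$ be their labels and $\hat y\in\mathbb R^k$ the predictions for them. Put

$$b_J=(b_{j_t})_{t\le k},\qquad g=y+b_J=(z_{j_t}\cdot u)_{t\le k},\qquad E=\mathrm{span}(z_{j_1},\dots,z_{j_k}).$$

All of these depend on $u$. Typicality gives $\|g\|\le0.1$. By (5), every $v\in E$ satisfies

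$$0.9\|v\|\le\big\|(z_{j_t}\cdot v)_{t\le k}\big\|\le1.1\|v\|.\tag{6}$$

### 4.2 A Recoding Lemma

We will move $u$ so that $(f_{j_t}(u))_{t\le k}$ changes from $y$ to $y'=\alpha y+\eta$, where $\alpha\in\{1/2,1\}$ and $\eta\in\mathbb R^k$. Let $u_E'$ be the unique vector of $E$ with $z_{j_t}\cdot u_E'=y_t'+b_{j_t}$ for all $t$. When $\|u_E'\|<1$, define

$$W(u,\eta)=\alpha^k\left(\frac{1-\|u_E'\|^2}{1-\|u_E\|^2}\right)^{(m-k-2)/2}.$$

This will be the factor by which the move changes volume. A *decoding rule* is a function that maps a triple $(t,y_t',\hat y_t)$ to a guess for $\eta_t$.

**Lemma 4.2 (Recoding).** *Fix $\varepsilon>0$, $\alpha\in\{1/2,1\}$, a finite set $\Gamma\subset\mathbb R^k$, and a list of $Q$ decoding rules. Let $\Omega\subseteq\mathcal U\times\Gamma$ be measurable. Suppose that every $(u,\eta)\in\Omega$ satisfies the following.*

1. *We have $y_t'>\varepsilon$ for all $t$, $\ \|y'-y\|\le12\varepsilon\sqrt k$, and $\|y'+b_J\|\le0.4$.*
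2. *Some rule in the list recovers $\eta_t$ for all $t$.*

*Then*

$$\sum_{\eta\in\Gamma}\int\mathbf 1\{(u,\eta)\in\Omega\}\,W(u,\eta)\,d\mu(u)\le Q\,2^{(K+1)k}.$$

*Proof.* For a fixed tuple $J$ and a fixed $\eta$, let $A_{J,\eta}$ be the set of $u$ that produce $J$ and satisfy $(u,\eta)\in\Omega$. On this set, (6) gives $\|u_E\|,\|u_E'\|\le1/2$. Define the unit vector

$$u'=\Psi_{J,\eta}(u)=u_E'+\sqrt{1-\|u_E'\|^2}\;\frac{u-u_E}{\|u-u_E\|}.$$

Then $f_{j_t}(u')=y_t'$ for all $t$.

*Volume.* The map $u_E\mapsto u_E'$ is affine with linear part $\alpha I$, and $\Psi_{J,\eta}$ preserves the direction of $u-u_E$. So $\Psi_{J,\eta}$ is injective, and Fact 2.1 gives

$$\mu\big(\Psi_{J,\eta}(A_{J,\eta})\big)=\int_{A_{J,\eta}}W(u,\eta)\,d\mu(u).$$

It therefore suffices to show that every point lies in at most $Q2^{(K+1)k}$ of the sets $\Psi_{J,\eta}(A_{J,\eta})$.

*Few examples cross the threshold.* The function $\sqrt{1-x^2}$ is $1$-Lipschitz on $[0,1/2]$. By (6),

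$$\|u'-u\|\le\sqrt2\,\|u_E'-u_E\|\le2\|y'-y\|\le24\varepsilon\sqrt k.$$

Say that an example $i$ is *flagged* if $f_i(u')>\varepsilon$. All of $j_1,\dots,j_k$ are flagged. A flagged example with $f_i(u)\le0$ has $z_i\cdot(u'-u)>\varepsilon$. If there were $Kk$ such examples, (5) would give

$$Kk\varepsilon^2<1.21\|u'-u\|^2\le697\,k\varepsilon^2,$$

which is false. So, up to and including its $k$-th positive example, the learner picks at most $(K+1)k$ flagged examples. Record in a string of $(K+1)k$ bits, in the order picked, which of them are positive under $u$.

*Replay.* Given $u'$, this string, and a correct decoding rule, we can reproduce the learner's run on $u$ up to its $k$-th positive example. Suppose that the run is correct so far and the learner picks example $i$.

- If $i$ is not flagged, return the label $0$.
- If $i$ is flagged, read the next bit. If the bit marks $i$ as not positive, return $0$.
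- Otherwise $i$ is the next positive example $j_t$. We know $y_t'=f_i(u')$ and the learner's prediction $\hat y_t$. Recover $\eta_t$ with the rule, and return $y_t=(y_t'-\eta_t)/\alpha$.

Each returned label is exactly the label under $u$, so the replay recovers $J$ and $\eta$. For a fixed $u'$, distinct pairs $(J,\eta)$ thus require distinct choices of string and rule. There are $Q2^{(K+1)k}$ such choices. $\square$

### 4.3 Two Applications of Recoding

Define $\sigma_0>0$ by

$$d\sigma_0^2=1600K(1+\ell\cos^2\theta).$$

Our first application shows that the learner rarely finds positive examples whose correlation with $u$ is much larger than $\sigma_0$.

**Lemma 4.3.** $\mu\{u\in\mathcal U:\|g\|>\sigma_0\sqrt k\}\le0.01$.

*Proof.* If $\theta\le\pi/4$, then $\sigma_0^2\ge B$, and the set is empty by typicality. Suppose that $\theta>\pi/4$. Then $\cot^2\theta\le2\cos^2\theta$, so (5) gives $\|b_J\|\le\sigma_0\sqrt k/10$.

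For $\sigma=2^j\sigma_0$ with $j\ge0$, let

$$U_\sigma=\{u\in\mathcal U:\sigma\sqrt k<\|g\|\le2\sigma\sqrt k\}.$$

We apply Lemma 4.2 with $\alpha=1/2$, $\varepsilon=\sigma/10$, the single vector $\eta=(\varepsilon,\dots,\varepsilon)$, and $\Omega=U_\sigma\times\{\eta\}$. One decoding rule suffices. Clearly $y_t'>\varepsilon$. Since $\|y\|\le2.1\sigma\sqrt k$, we have $\|y'-y\|\le11.5\varepsilon\sqrt k$. Also

$$\|y'+b_J\|=\|g/2+b_J/2+\eta\|\le0.65\|g\|\le0.4.$$

So the hypotheses hold. By (6),

$$\|u_E\|^2-\|u_E'\|^2\ge\Big(\frac1{1.1^2}-\frac{0.65^2}{0.9^2}\Big)\|g\|^2\ge\frac{\sigma^2k}4.$$

For $0\le x'\le x<1$, we have $\ln\frac{1-x'}{1-x}\ge x-x'$. Hence $W\ge2^{-k}e^{d\sigma^2k/16}$, and

$$\mu(U_\sigma)\le2^{(K+2)k}e^{-d\sigma^2k/16}\le2^{(K+2)k}e^{-100\cdot4^jKk}.$$

The sum over $j\ge0$ is less than $0.01$. $\square$

For the second application, set

$$\varepsilon_0=\frac1{d\sigma_0},\qquad M=\big\lceil100\,e^7\,2^{K+2}\big\rceil^2.$$

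Call $t\in[k]$ *accurate* if $|y_t-\hat y_t|<\varepsilon_0/(2M)$.

**Lemma 4.4.** *Let $U$ be the set of $u\in\mathcal U$ for which $\|g\|\le\sigma_0\sqrt k$ and at least $k/2$ indices are accurate. Then $\mu(U)\le0.01$.*

*Proof.* We apply Lemma 4.2 with $\alpha=1$ and $\varepsilon=\varepsilon_0$. Let $\Gamma$ consist of all vectors with entries in the grid

$$\{\varepsilon_0(1+i/M):i=0,\dots,M-1\}.$$

Put $(u,\eta)$ in $\Omega$ if $u\in U$ and $\eta_t=\varepsilon_0$ at every inaccurate index $t$. Each $u\in U$ is paired with at least $M^{k/2}$ vectors $\eta$.

Since $d\sigma_0^2\ge1$, we have $\varepsilon_0\le\min\{\sigma_0,d^{-1/2}\}$. Condition 1 holds because $y_t'>\varepsilon_0$, $\|y'-y\|\le2\varepsilon_0\sqrt k$, and $\|y'+b_J\|\le0.1+2\sqrt{k/d}\le0.4$.

For condition 2, use one rule for each subset $T\subseteq[k]$. The rule outputs $\varepsilon_0$ when $t\notin T$, and the grid point nearest to $y_t'-\hat y_t$ when $t\in T$. Since $y_t'-\hat y_t=\eta_t+(y_t-\hat y_t)$, the rule is correct when $T$ is the set of accurate indices. Thus $Q=2^k$.

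By (6), $\|u_E\|\le\sigma_0\sqrt k/0.9$ and $\|u_E'-u_E\|\le2\varepsilon_0\sqrt k/0.9$. Therefore

$$\|u_E'\|^2-\|u_E\|^2\le\frac{(4\sigma_0\varepsilon_0+4\varepsilon_0^2)k}{0.81}\le\frac{10k}d.$$

The function $\ln(1-x)$ is decreasing and $4/3$-Lipschitz on $[0,1/4]$, so $W\ge e^{-7k}$. Lemma 4.2 now gives

$$\mu(U)\,M^{k/2}e^{-7k}\le2^{(K+2)k}.$$

By the choice of $M$, we get $\mu(U)\le100^{-k}$. $\square$

### 4.4 Proof of Theorem 1.5

Lemmas 4.3 and 4.4 hold for every regular $X$ and every value of the learner's random bits. Together with Lemma 4.1, they show that more than $k/2$ indices are inaccurate with probability at least $0.97$. In the original units, the loss is then at least

$$\sin^2\theta\cdot\frac k2\Big(\frac{\varepsilon_0}{2M}\Big)^2=\frac{\sin^2\theta}{12800\,KM^2}\cdot\frac{k/d}{1+\ell\cos^2\theta}.$$

The theorem follows because $k/d\ge\kappa/(2L)$, $\ell=O(L)$, and $K,M,\kappa$ are absolute constants. $\square$

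## 5 The Gain of the Optimal Order

It remains to remove the warm start and to compare with a random order.

*Proof of Theorem 1.3.* **Upper bound.** If $d<8$, GLMtron started at $0$ has loss at most $1=O(1/d)$. So let $d\ge8$.

Predict $0$ on $x_1,x_2,\dots$ until a positive example appears, trying at most $\lfloor n/2\rfloor$ examples. The expected cost is at most $\mathbf E[(w^*\cdot x)^2\mid w^*\cdot x>0]=1/d$. With probability $2^{-\lfloor n/2\rfloor}\le1/d$, no positive example appears. In that case, finish with GLMtron at cost at most $1$.

Otherwise, use the positive example as a warm start. At least $n/2$ examples remain, and they are i.i.d. and independent of it. Run Algorithm 1 on them. If $\theta_0\ge\sqrt{d/n}$, then $\lambda\ge L/4$. If $\theta_0<\sqrt{d/n}$, then $\sin^2\theta_0\le d/n\le1/L$. In both cases, Theorem 1.4 bounds the expected remaining loss by $O(1/L)$.

**Lower bound.** Suppose first that $L\le\kappa d$. A uniform target can be generated by drawing $w_0$ uniformly and then drawing $w^*$ uniformly among the unit vectors orthogonal to it. Theorem 1.5 with $\theta_0=\pi/2$ gives loss $\Omega(1/L)=\Omega(1/d+1/L)$ with probability at least $0.9$.

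Now suppose that $L>\kappa d$. The learner's first example and first prediction are independent of $w^*$. The first label is $0$ with probability $1/2$. By (2), it is at least $1/\sqrt{2d}$ with probability at least $1/24$. Any prediction therefore costs at least $1/(8d)=\Omega(1/d+1/L)$ with probability at least $1/24$.

**The gain.** Markov's inequality converts the upper bound into a bound on $\mathcal L(\mathcal A)$. By averaging, the lower bound holds for some fixed target with probability at least $1/24>1\%$. Hence $\inf_{\mathcal A}\mathcal L(\mathcal A)=\Theta(1/d+1/L)$.

Fact 2.2 gives $\mathcal R\le1$. On its first $3d$ examples, a random-order learner is a self-directed learner for a dataset of size $3d$, with the other examples serving as independent randomness. The lower bound for $n=3d$ thus gives $\mathcal R=\Omega(1)$. So $\mathcal G^*=\Theta(\min\{d,L\})$. $\square$

*Proof of Corollary 1.6.* In the stated range, $d\ge8$ and $\lambda\ge L/2$. The bounds of Theorems 1.4 and 1.5 therefore match, both for the expected loss and for $\mathcal L$. GLMtron started at $\cos\theta_0\,w_0$ gives $\mathcal R\le\sin^2\theta_0$. Applying Theorem 1.5 to the first $3d$ examples, as above, gives $\mathcal R=\Omega(\sin^2\theta_0)$. Dividing yields the gain. $\square$

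## 6 Conclusion and Limitations

Without a warm start, the gain from ordering for noiseless ReLU regression on the sphere is now known up to a constant factor for every $d\ge2$ and $n\ge3d$. With a warm start, we have not shown that Theorem 1.4 is tight when $\theta_0<\sqrt{d/n}$ or when $n>de^{\kappa d}$. We have not optimized constants, and those in the lower bound are very small. The algorithm relies on exact labels and on the known norm of the target, so noisy labels and other distributions remain open.
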